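\documentclass[12pt,english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An approximation scheme for ergodic inventory control with periodic review and nondecreasing ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the long-run average cost of a single-item, periodic-review inventory system with i.i.d.\ bounded integer demand, zero lead time, and linear holding and backorder costs. The ordering cost is any nondecreasing function of the order quantity. It may jump, and it may be infinite beyond a capacity that exceeds the mean demand. By combining a moment relaxation with a smoothing argument, we compute a randomized policy within a factor $1+\epsilon$ of optimal. The running time is polynomial in the input length and $1/\epsilon$ if the demand distribution is given by a sample or by a table on consecutive integers. If the ordering cost is also subadditive, this holds for every explicitly listed distribution. Exact optimization is NP-hard, and without monotonicity so is approximation within any fixed factor below two.
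\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper takes up a problem left aside by Wei and Yao \cite{WeiYao}. They prove that an $(s,S)$ policy minimizes the average cost under diffusion demand for very general ordering costs; see also \cite{HeETAL17,HelmesETAL18,PereraETAL18}. They point out that periodic review is different. The reorder level then changes from one order to the next, and the problem becomes difficult as soon as the setup cost depends on the order quantity.

Periodic-review models have accordingly been studied one cost structure at a time. Examples are truckload costs \cite{Lippman69,ZhangCetinkaya17}, concave costs \cite{Porteus71}, a fixed cost with an order capacity \cite{GallegoSW00}, supply contracts \cite{ChaoZipkin08}, and quantity-dependent setup costs \cite{CaliskanETAL12}; see the survey \cite{PereraSethi23}. For most of them, optimal policies are only partly characterized.

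The closest algorithmic results concern finite horizons. Halman et al.\ \cite{HalmanETAL09} give a fully polynomial-time approximation scheme (FPTAS) for convex costs, and Halman, Orlin and Simchi-Levi \cite{HalmanETAL12} give one for nondecreasing ordering costs. Shi et al.\ \cite{ShiETAL14} obtain a factor of four for a fixed cost with a capacity, allowing correlated demand. The running times of the two schemes grow polynomially with the horizon, and the horizon needed to approximate an average cost can be exponential in the input length. This happens when the fixed cost is large, and when the capacity is close to the mean demand. The exact linear program of Manne \cite{Manne60} has exponentially many relevant states in the same situations.

In this work, we give one approximation scheme for the ergodic problem with any nondecreasing ordering cost, under linear holding and backorder costs and zero lead time. It is an FPTAS if the demand distribution is given by a sample or by a table on consecutive integers. For subadditive costs, it is an FPTAS for every distribution whose values and probabilities are listed in binary. It covers all the cost structures above when they are nondecreasing. We know of no earlier polynomial-time scheme for the average cost in this generality. We also show that, unless $\mathrm{P}=\mathrm{NP}$, neither the error $\epsilon$ nor the monotonicity assumption can be removed.

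The idea is as follows. Rounding the inventory level to a coarse grid does not work, because the rounding error in one period can be much larger than the demand fluctuations that determine the cost. We therefore keep every transition exact and relax stationarity instead. The inventory levels in two successive periods are only required to have the same first $2N$ moments. Adding the same independent perturbation to both levels changes no order quantity, so it costs nothing in ordering, however irregular the ordering cost is. If the perturbation has a polynomial mass function of degree $2N$, it turns equality of moments into equality of distributions, outside an event of exponentially small probability.

Several ingredients are classical. Relaxing the balance equations to finitely many test functions is the approximate linear programming of \cite{SchweitzerSeidmann85,deFariasVanRoy03}, and moment relaxations of control problems appear in \cite{HelmesStockbridge00}. The perturbation is Landau's kernel \cite{Landau08}. The moment-preserving rounding in Section \ref{sec:proof} comes from dithered quantization \cite{GrayStockham93}. The bounds in Lemma \ref{lem:plan} extend familiar bounds for $(s,S)$ policies \cite{ZhengFedergruen91}. Our contribution is to show that polynomially many moments suffice with no regularity of the ordering cost beyond monotonicity, and to recover a policy from them.

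Section \ref{sec:model} presents the model and the main results. Section \ref{sec:window} confines the inventory to a bounded window. Section \ref{sec:proof} analyzes the relaxation and constructs the policy. Section \ref{sec:hardness} proves the hardness results, and Section \ref{sec:concluding} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation and Main Results}
\label{sec:model}

\subsection{Periodic-Review Inventory Model}

In period $t=0,1,\ldots$, the manager observes the inventory level $X_t\in\Z$ and orders a quantity $\xi_t\in\Z_+$, which arrives at once. Then demand $D_t$ occurs, and unmet demand is backordered. Thus
\[
X_0=x,\qquad Y_t=X_t+\xi_t,\qquad X_{t+1}=Y_t-D_t .
\]

\begin{assumption}
\label{ass:D}
The demands are independent copies of a random variable $D$ with finite support in $\Z_+$, rational probabilities, and mean $\mu>0$.
\end{assumption}

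We write $\sigma^2$ for the variance of $D$, $\bar d$ for its largest value, and $\rho$ for the difference between its largest and smallest values.

\begin{assumption}
\label{ass:c}
The ordering cost $c:\Z_+\to\mathbb{Q}_+\cup\{\infty\}$ is nondecreasing, $c(0)=0$, and $c(q)<\infty$ for some $q>\mu$.
\end{assumption}

Let $h,p>0$ be the rational holding and backorder cost rates, and put $m=\min(h,p)$. The expected inventory cost of a period is
\[
G(y)=\E\big[h(y-D)^++p(D-y)^+\big].
\]
This function is convex and has an integer minimizer $y^\circ$. It satisfies
\begin{equation}
\label{eq:G}
-p\le G(y+1)-G(y)\le h
\quad\text{and}\quad
G(y)\ge h(y-\mu)^++p(\mu-y)^+ .
\end{equation}
An admissible policy $Q$ chooses each order from the observed history, possibly at random. Its average cost and the optimal cost are
\[
\mathcal{C}(x,Q)=\limsup_{T\to\infty}\frac1T\,\E_x\sum_{t=0}^{T-1}\big[c(\xi_t)+G(Y_t)\big],
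\qquad
\alpha^\star=\inf_{x,Q}\mathcal{C}(x,Q).
\]

An instance lists $h$, $p$, and the values and probabilities of $D$ in binary, together with a description of $c$. Its length is denoted by $\ell$. We only require that $c(q)$ can be evaluated in time polynomial in $\ell+\log(q+1)$. Define
\[
\kappa=\frac{\rho}{\max\{1,\ \min_y\E\abs{D-y}\}} .
\]

\begin{remark}
\label{rem:kappa}
$(a)$ If $D$ has the empirical distribution of a sample of $n$ integers, however large they are, then $\E\abs{D-y}\ge\rho/n$ for all $y$, so $\kappa\le n$. If $D$ is given by a table of probabilities on $n$ consecutive integers, however small these probabilities are, then $\kappa\le\rho<n$.

$(b)$ If part of a delivery may be refused, the effective ordering cost is $\inf_{q'\ge q}c(q')$, which is nondecreasing. Under this convention, Assumption \ref{ass:c} also covers all-unit discounts, minimum order quantities and batch sizes.
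\end{remark}

\subsection{Main Results}

We describe long-run behavior by the law of one transition. A \emph{plan} is the law of an integer random vector $(Y,D,\xi,e)$ with $\xi,e\ge0$, in which $D$ has the demand distribution and is independent of $Y$. Its next level is
\[
Y'=Y-D+\xi+e .
\]
Here $\xi$ is the order that follows the demand $D$. The auxiliary variable $e$ counts \emph{borrowed} units, which are recorded now and purchased later. A plan is \emph{balanced} if $Y'$ has the same law as $Y$.

\begin{lemma}
\label{lem:plan}
Suppose Assumption \ref{ass:D} holds, $c\ge0$, $c(0)=0$, and $\alpha^\star<\infty$. Then there is a balanced plan with $e=0$ and $\E[c(\xi)+G(Y)]\le\alpha^\star$. Under Assumption \ref{ass:c}, it can be chosen so that $Y\le S$ for an integer $S$ with $G(S)\le\alpha^\star$. If $c$ is also subadditive, it can be chosen so that $G(Y)\le\alpha^\star$.
\end{lemma}

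We can now state the two theorems.

\begin{theorem}
\label{thm:main}
Suppose Assumptions \ref{ass:D} and \ref{ass:c} hold. There is a deterministic algorithm that, given $\epsilon\in(0,1)$, returns a number $A$ and a randomized policy $Q$ such that
\[
\mathcal{C}(x,Q)\le A\le(1+\epsilon)\alpha^\star\quad\text{for every }x\in\Z .
\]
Its running time is
\begin{enumerate}[$(a)$]
\item polynomial in $\ell$, $1/\epsilon$ and $\kappa$ in general;
\item polynomial in $\ell$ and $1/\epsilon$ if $c$ is known to be subadditive.
\end{enumerate}
Each order of $Q$ can be generated in expected time polynomial in the same quantities and in the binary length of the current level.
\end{theorem}

By Remark \ref{rem:kappa}$(a)$, part $(a)$ is an FPTAS when demand is given by a sample or a table.

\begin{theorem}
\label{thm:hard}
The following statements hold already for constant demand and $h=p=1$, with $c$ an explicitly listed step function.
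\begin{enumerate}[$(a)$]
\item Computing $\alpha^\star$ is NP-hard under Assumption \ref{ass:c}.
\item If $c$ need not be monotone, approximating $\alpha^\star$ within any fixed factor less than two is NP-hard, even when $c$ takes only two finite values.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{thm:main} has two parts. In Section \ref{sec:window}, we find a nearly optimal balanced plan in a window whose width is a polynomial multiple of the accuracy we need. In Section \ref{sec:proof}, we optimize over this window by matching moments.

\section{Near-Optimality in a Bounded Window}
\label{sec:window}

Cases $(a)$ and $(b)$ refer to the two parts of Theorem \ref{thm:main}, and constants in $O(\cdot)$ are absolute. Fix an integer $k\ge2$, with $k\ge\kappa$ in case $(a)$. Fix also a rational $\gamma>0$, and call it \emph{correct} if $\alpha^\star\le\gamma\le2\alpha^\star$. Put
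\[
w=\gamma/m,\qquad \theta=\lfloor w/k\rfloor,\qquad W=k^5(\theta+1),\qquad R=2w+\rho .
\]
The integer $\theta$ is the accuracy, and $W$ is the scale of the window. We have
\begin{equation}
\label{eq:scales}
w\le k(\theta+1),\qquad m\theta\le\gamma/k,\qquad \gamma\le pW/k^4 .
\end{equation}
Since $\alpha^\star\ge m\min_y\E\abs{D-y}$, in case $(a)$ with $\gamma$ correct we have $\rho\le\kappa\max(1,w)$. Hence
\begin{equation}
\label{eq:R}
\rho\le R\le2k^2(\theta+1)\le W/2 .
\end{equation}

Let $\hat c$ be $c$ rounded up to $\lceil\log_2k\rceil+1$ significant binary digits. Then $\hat c$ is nondecreasing and $c\le\hat c\le(1+1/k)c$. On an interval whose endpoints have polynomial binary length, the finite values of $c$ have polynomial length. So $\hat c$ has polynomially many steps there, and bisection finds them all.

We first explain how borrowed units are repaid. Let $q^\star$ be an integer that minimizes
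\begin{equation}
\label{eq:ratio}
\frac{\hat c(q)+\gamma}{\min(q-\mu,R)}\quad\text{over }\mu<q\le\lceil\mu+R\rceil,
\end{equation}
and put $b=\min(q^\star-\mu,R)$. It suffices to examine the right endpoint of each step in this range. Assumption \ref{ass:c} gives $c(q^\star)<\infty$.

To \emph{steer} from a post-order level $y$ to an integer $z$ means to order $\min\{q^\star,(z-X_t)^+\}$ in each following period, until the post-order level equals $z$. The cost of steering consists of these orders and of $G$ at all post-order levels before $z$ is reached, including $y$. Define
\[
\tau(a)=1+\frac{a+\rho}{b},\qquad
\Psi(a,g)=\tau(a)\big(c(q^\star)+g\big)+p\,\frac{a^2+(b^2+\sigma^2)\tau(a)}{2b}.
\]

\begin{lemma}
\label{lem:steer}
Let $a\ge0$ be an integer and let $G(z)\le g$. Steering to $z$ takes finite expected time. Its expected cost is at most $\Psi(a,g)$ from $z-a$, and at most
\[
(a+\bar d)(g+ha)/\mu+c(q^\star)+\Psi(\bar d,g)
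\]
from $z+a$. Moreover, with $q_0=\lfloor\mu\rfloor+1$,
\begin{equation}
\label{eq:alpha1}
\alpha^\star\le\alpha_1:=c(q_0)+G(y^\circ)+p\,\frac{1+\sigma^2}{2(q_0-\mu)}<\infty .
\end{equation}
\end{lemma}

A debt will be repaid by steering once it exceeds $\theta$. We therefore price a borrowed unit at
\[
\pi=\frac{K}{\theta+1},\qquad\text{where }K=\Psi(\theta+\rho,\,5pW).
\]
The next lemma bounds this price. Its reason is that a policy which keeps the inventory in place against random demand must have an affordable way to raise it.

\begin{lemma}
\label{lem:price}
In case $(a)$, if $\gamma$ is correct and $\sigma>0$, then $K=O(pWR^2/\sigma^2)$.
\end{lemma}

Set $\bar e=\rho$ in case $(a)$ and $\bar e=0$ in case $(b)$.

\begin{proposition}[Comparison Theorem]
\label{prop:window}
If $\gamma$ is correct, there is a balanced plan with $e\le\bar e$, $\abs{Y-\mu}\le2W$, $G(Y)\le4pW$, and
\[
\E\big[c(\xi)+\pi e+G(Y)\big]\le\big(1+O(1/k)\big)\alpha^\star .
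\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:window}]
In case $(b)$, the plan of Lemma \ref{lem:plan} has these properties by \eqref{eq:G} and \eqref{eq:scales}.

Consider case $(a)$. The plan of Lemma \ref{lem:plan} satisfies $Y\le S\le\mu+w$, but its backlog may be unbounded. Iterating it gives a stationary Markov chain $(Y_t,D_t,\xi_{t+1})_{t\ge0}$. We will replace each excursion below a level $l$ by the last order of that excursion.

We first choose $l$. For an integer $l$, let
\[
\varphi_l(y,d)=\big(\abs{d-\mu}-\abs{y-l+\tfrac12}\big)^+ .
\]
For $s\ge0$, convexity gives $\sum_{j\ge0}(s-j-\frac12)^+\le s^2/2$. Hence $\sum_l\varphi_l(y,d)\le(d-\mu)^2$. If $l\le\mu-W$ and $\varphi_l(Y,D)>0$, then $Y\le\mu-W/2$ by \eqref{eq:R}. By \eqref{eq:G}, the latter event has probability at most $2\gamma/(pW)$, and it is independent of $D$. Therefore one of the $W$ integers $l\in(\mu-2W,\mu-W]$ satisfies
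\begin{equation}
\label{eq:phi}
\E\varphi_l(Y,D)\le\frac{2\sigma^2\gamma}{pW^2}.
\end{equation}
Fix this $l$ and let $B=\{Y_0\ge l\}$. Then $\PP(B)\ge1-\gamma/(pW)\ge1-k^{-4}$.

Let $T=\min\{t\ge1:Y_t\ge l\}$. We use the standard facts on return times of stationary sequences \cite{Kac47}. Given $B$, the time $T$ is finite and $Y_T$ has the same law as $Y_0$. Also, for every function $f\ge0$,
\begin{equation}
\label{eq:kac}
\E\Big[\sum_{t<T}f(Y_t,D_t,\xi_{t+1})\Bigm|B\Big]\le\frac{\E f(Y_0,D_0,\xi_1)}{\PP(B)} .
\end{equation}

To move from $Y_0-D_0$ directly to $Y_T$, we need $r=Y_T-Y_0+D_0$ units. If $T=1$, then $r=\xi_1$. If $T>1$, then $r>0$, because $Y_0-D_0\le Y_1<l\le Y_T$. Put
\[
\tilde\xi=\min(r,\xi_T),\qquad
e=r-\tilde\xi=\big(Y_{T-1}-Y_0+D_0-D_{T-1}\big)^+ .
\]
The law of $(Y_0,D_0,\tilde\xi,e)$ given $B$ is a balanced plan. In this plan, the later demands serve only as randomization. Its levels lie in $[l,S]$. So they are within $2W$ of $\mu$, and on them $G\le G(S)+3pW\le4pW$.

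Since $c$ is nondecreasing, $c(\tilde\xi)\le c(\xi_T)$. Thus \eqref{eq:kac} gives
\[
\E\big[c(\tilde\xi)+G(Y_0)\bigm|B\big]\le\frac{\alpha^\star}{1-k^{-4}} .
\]

It remains to bound the borrowing. If $T=1$, then $e=0$. If $T>1$, then $Y_{T-1}<l-\frac12<Y_0$, so
\[
e\le\rho\quad\text{and}\quad e\le\varphi_l(Y_0,D_0)+\varphi_l(Y_{T-1},D_{T-1}).
\]
By \eqref{eq:phi} and \eqref{eq:kac}, $\E[e\mid B]\le4\sigma^2\gamma/(pW^2)$. This vanishes if $\sigma=0$. Otherwise, Lemma \ref{lem:price} and \eqref{eq:R} give
\[
\pi\,\E[e\mid B]=O\Big(\frac{R^2\gamma}{(\theta+1)W}\Big)=O(\gamma/k). \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

The window may still contain exponentially many levels. We now define a linear program with polynomially many constraints. We show that its value is at most about $\alpha^\star$, and that each of its feasible solutions yields a policy.

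Let
\[
\hat G(z)=\max\{G(z-2\theta),G(z+2\theta)\},\qquad
I=\{z\in\Z:\abs{z-\mu}\le3W,\ \hat G(z)\le5pW\}.
\]
By convexity, $G(y)\le\hat G(z)$ whenever $\abs{y-z}\le2\theta$, and $I$ is an interval that can be found by bisection.

Consider the levels within $15W+\theta+\rho$ of $\mu$. From Lemma \ref{lem:steer}, compute a number $K_1\ge1$ that bounds the maximum of $G$ on these levels plus the expected cost of steering between any two of them. Its binary length is polynomial in $\ell$, $\log k$ and the length of $\gamma$. Put
\begin{equation}
\label{eq:N}
L=12W,\qquad
N=144k^{10}\Big\lceil\log_2\Big(2+\frac{2LkK_1}{\gamma}\Big)\Big\rceil,\qquad
\eta=1+\Big\lfloor\frac{\theta}{2N+1}\Big\rfloor .
\end{equation}
The \emph{moment program} is
\begin{equation}
\label{eq:LP}
\text{minimize}\quad\E\big[\hat c(\xi)+\pi e+\hat G(Z)\big]
\end{equation}
over all plans $(Z,D,\xi,e)$, with next level $Z'=Z-D+\xi+e$, such that
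\begin{align}
&Z\in I\cap\eta\Z,\qquad Z'\in I,\qquad e\le\bar e,\qquad \hat c(\xi)<\infty,\label{eq:support}\\
&\E[(Z')^j]=\E[Z^j]\quad\text{for }j=1,\ldots,2N.\label{eq:moments}
\end{align}
Note that $Z'$ need not lie on the grid $\eta\Z$.

\begin{lemma}
\label{lem:LP}
In time polynomial in $\ell$, $k$ and the length of $\gamma$, one can decide whether the moment program is feasible and, if it is, find an optimal plan with polynomially many atoms.
\end{lemma}

\begin{proposition}[Lower Bound Theorem]
\label{prop:lower}
If $\gamma$ is correct, the moment program is feasible and its value is at most $(1+O(1/k))\alpha^\star$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $U_0$ be the sum of $2N+1$ independent variables, each uniform on $\{0,\ldots,\eta-1\}$. Then $0\le U_0\le\theta$. The generating function of $U_0$ has a zero of order $2N+1$ at each $\eta$th root of unity $\omega\ne1$. Hence $\E[U_0^j\omega^{U_0}]=0$ for $0\le j\le2N$. Fourier inversion gives, for every integer $r$,
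\[
\E\big[U_0^j;\ U_0\equiv r \ (\mathrm{mod}\ \eta)\big]=\E[U_0^j]/\eta,\qquad 0\le j\le2N .
\]
So conditioning $U_0$ on its residue does not change its first $2N$ moments.

Take the plan $(Y,D,\xi,e)$ of Proposition \ref{prop:window}. Let $s=2\theta$ if $h\le p$, and $s=-3\theta$ otherwise. Given $(Y,D,\xi,e)$, draw $U$ from the law of $U_0$ conditioned on $U_0\equiv-Y-s\pmod\eta$. Set
\[
Z=Y+s+U,\qquad Z'=Y'+s+U .
\]
The conditional law of $U$ depends only on $Y$, so $D$ is independent of $Z$. Thus $(Z,D,\xi,e)$ is a plan with next level $Z'$, and $Z\in\eta\Z$. For $j\le2N$, balance gives
\[
\E[Z^j]=\sum_{i=0}^j\binom ji\E[(Y+s)^{j-i}]\,\E[U_0^i]
=\sum_{i=0}^j\binom ji\E[(Y'+s)^{j-i}]\,\E[U_0^i]=\E[(Z')^j].
\]

The points $Z\pm2\theta$ lie in $[Y,Y+5\theta]$ if $h\le p$, and in $[Y-5\theta,Y]$ otherwise. In both cases, \eqref{eq:G} gives
\[
\hat G(Z)\le G(Y)+5m\theta\le5pW .
\]
Also $\abs{Z-\mu}\le2W+3\theta\le3W$. The same bounds hold for $Z'$, so \eqref{eq:support} is satisfied. Finally, $\hat c\le(1+1/k)c$ and $5m\theta\le10\alpha^\star/k$, which proves the bound on the value.
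\end{proof}

The next proposition holds whether or not $\gamma$ is correct.

\begin{proposition}[Implementation Theorem]
\label{prop:upper}
Every feasible plan of the moment program with objective value $v$ defines a policy $Q$ such that $\mathcal{C}(x,Q)\le v+\gamma/k$ for all $x\in\Z$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We first smooth the plan. Let $U$ be independent of $(Z,D,\xi,e)$, with mass function
\[
\phi(u)=C^{-1}\big(1-u^2/L^2\big)^N,\qquad u\in\Z,\ \abs u\le L .
\]
The normalizing constant satisfies $C\ge1$. Since $L/(\theta+1)=12k^5$, the choice \eqref{eq:N} gives
\begin{equation}
\label{eq:tail}
\PP(\abs U>\theta)\le2L\exp\Big(-\frac{N}{144k^{10}}\Big)\le\frac{\gamma}{kK_1}.
\end{equation}
Let $\lambda$ be the law of $Z+U$, and let $J=\{y\in\Z:\abs{y-\mu}\le9W\}$. If $y\in J$ and $z\in I$, then $\abs{y-z}\le L$. So for fixed $y\in J$, the function $z\mapsto\phi(y-z)$ agrees on $I$ with a polynomial of degree $2N$. By \eqref{eq:moments},
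\begin{equation}
\label{eq:exact}
\PP(Z'+U=y)=\E\phi(y-Z')=\E\phi(y-Z)=\lambda(y)\quad\text{for all }y\in J .
\end{equation}

We next define the policy. It maintains a \emph{book level} $y$ and a \emph{debt} $a$, and it proceeds in steps. A step begins just after an order, when the actual inventory level is $y-a$ and $0\le a\le\theta$. Initially, the policy draws $y$ from $\lambda$, steers to $y$, and sets $a=0$. This has finite expected cost. Each step is as follows.
\begin{itemize}
\item[$(\mathcal{P}1)$] Draw $z$ with probability $\PP(Z=z)\phi(y-z)/\lambda(y)$.
\item[$(\mathcal{P}2)$] Observe the demand $d$. Draw $(\xi,e)$ from its conditional law in the plan given $Z=z$ and $D=d$. Order $\xi$, replace $y$ by $y-d+\xi+e$, and replace $a$ by $a+e$.
\item[$(\mathcal{P}3)$] If $y\notin J$, redraw $y$ from $\lambda$ conditioned on the complement of $J$, steer to it, and set $a=0$. If instead $y\in J$ and $a>\theta$, steer to $y$ and set $a=0$.
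\end{itemize}
Demands that occur during steering do not change the book level. The demand observed in $(\mathcal{P}2)$ is independent of the past.

Suppose the book level has law $\lambda$ at the start of a step. Then $(z,d,\xi,e,y-z)$, with $y$ the starting book level, has the law of $(Z,D,\xi,e,U)$. After $(\mathcal{P}2)$, the book level is $Z'+U$. By \eqref{eq:exact}, its law agrees with $\lambda$ on $J$, and it therefore gives the complement of $J$ the same total mass as $\lambda$ does. After $(\mathcal{P}3)$, its law is exactly $\lambda$. By induction, the book level has law $\lambda$ at the start of every step.

Finally, we add up the costs. The order in $(\mathcal{P}2)$ has expected cost at most $\E\hat c(\xi)$. If $\abs U>\theta$, all other costs of the step have conditional expectation at most $K_1$. By \eqref{eq:tail}, this contributes at most $\gamma/k$ per step.

Now suppose $\abs U\le\theta$. The actual starting level $Z+U-a$ is within $2\theta$ of $Z$, so its inventory cost is at most $\hat G(Z)$. The new book level $Z'+U$ lies in $J$, and $G(Z'+U)\le\hat G(Z')\le5pW$. The new debt is at most $\theta+\rho$. By Lemma \ref{lem:steer}, a repayment in such a step has conditional expected cost at most $K$. Each repayment clears at least $\theta+1$ borrowed units. So in $T$ steps, these repayments have expected cost at most $KT\,\E[e]/(\theta+1)=T\pi\E[e]$.

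Hence the first $T$ steps have expected cost at most $T(v+\gamma/k)$. They take at least $T$ periods, and all costs are nonnegative. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We need a positive lower bound $\alpha_0\le\alpha^\star$ of polynomial length. If $\sigma>0$, take $\alpha_0=G(y^\circ)$. If $D=\mu$ is constant and $c(\mu)=0$, then steering to $\mu$ and ordering $\mu$ forever has average cost zero, and we are done. If $D=\mu$ and $c(\mu)>0$, the plan of Lemma \ref{lem:plan} satisfies $\PP(\xi=\mu)+2\PP(Y\ne\mu)\ge1$. So we may take $\alpha_0=\min\{c(\mu),m\}/2$.

By \eqref{eq:alpha1}, there are polynomially many numbers $\gamma=2^j\alpha_0\le2\alpha_1$ with $j\ge0$, and one of them is correct. For each, solve the moment program by Lemma \ref{lem:LP}. Among the feasible programs, select the one whose value $v$ gives the smallest $A=v+\gamma/k$. Return this $A$ and the policy of Proposition \ref{prop:upper}. By Propositions \ref{prop:lower} and \ref{prop:upper},
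\[
\mathcal{C}(x,Q)\le A\le(1+C_0/k)\alpha^\star
\]
for an absolute constant $C_0\ge2$. Take $k=\lceil\max(C_0/\epsilon,\kappa)\rceil$ in case $(a)$ and $k=\lceil C_0/\epsilon\rceil$ in case $(b)$.

The draws in $(\mathcal{P}1)$ and $(\mathcal{P}2)$ involve polynomially many rational weights of polynomial length. The partial sums of $\phi$ are given by a polynomial of degree $2N+1$, which can be found by interpolation. So the distribution function of $\lambda$ can be evaluated in polynomial time, and the remaining draws can be made by bisection.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{sec:hardness}

We reduce from the integer knapsack problem. Given positive integers $a_1,\ldots,a_n\le t$, it asks whether $t$ is a sum of some of the $a_i$, with repetitions allowed. This problem is NP-complete \cite[Chapter 15]{PapadimitriouSteiglitz82}.

Let $M\ge100t^2$ be even, and put $g=M^4$ and $B=M^7$. Let the demand be the constant $d=M^9$, and let
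\[
\mathcal{Q}=\{0,\ d-1,\ d+g-Bt,\ d+Ba_1,\ldots,d+Ba_n\}.
\]
Define two ordering costs, with $\min\emptyset=\infty$, by
\[
c_a(q)=g^2\min\{q'\in\mathcal{Q}:q'\ge q\},\qquad c_b(q)=g^2\,1_{\{q\notin\mathcal{Q}\}} .
\]
The cost $c_a$ satisfies Assumption \ref{ass:c}, and $c_b$ takes two finite values.

Measure post-order levels from $d$, so that a period at level $y$ has inventory cost $\abs y$. An order $q$ moves the level by $q-d$. The orders along a closed walk of length $T$ add up to $dT$. Define the \emph{excess} of such a walk as its cost minus $g^2dT$ under $c_a$, and as its cost under $c_b$. In both cases, the excess equals $\sum\abs y$ if all orders lie in $\mathcal{Q}$, and it is at least $\sum\abs y+g^2$ otherwise.

Suppose the knapsack instance has a solution. Start at $-g/2$ and make at most $t$ moves of the form $Ba_i$, with total $Bt$. Then make the move $g-Bt$, followed by $g$ moves equal to $-1$. This closed walk has length at least $g$ and excess at most $g^2/4+g/2+t^2B$. Its excess per period is therefore at most
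\begin{equation}
\label{eq:yes}
\big(\tfrac14+2t^2/M\big)g .
\end{equation}

Conversely, suppose a simple cycle of length $T$ has excess less than $Tg/2$. Its levels are distinct integers, so $\sum\abs y\ge\lfloor T^2/4\rfloor$. Hence $T<2g$, and the excess is less than $g^2$. It follows that all orders lie in $\mathcal{Q}$, and that the absolute values of the moves add up to less than $2g^2<d$. In particular, no order is zero.

Let the cycle contain $j$ moves equal to $g-Bt$ and $r$ moves equal to $-1$. Let its other moves add up to $B\Sigma$, so that $\Sigma$ is a sum of some of the $a_i$. Then $j<2g^2/(Bt-g)\le4M$ and $r<2g$. Since the cycle is closed,
\[
B(\Sigma-jt)+(jg-r)=0 .
\]
As $\abs{jg-r}<4M^5<B$, we get $\Sigma=jt$ and $r=jg$. The cycle is nonempty and $r<2g$, so $j=1$. Thus the knapsack instance has a solution.

Now suppose there is no solution. For the plan of Lemma \ref{lem:plan}, the law of $(Y,Y')$ is a circulation of finite mass. It is a nonnegative combination of simple cycles, as one sees by cutting the stationary chain at its returns and erasing loops. Hence $\alpha^\star\ge g^2d+g/2$ under $c_a$, and $\alpha^\star\ge g/2$ under $c_b$. Comparing with \eqref{eq:yes} proves $(a)$. Taking $M/t^2$ to be a sufficiently large constant proves $(b)$. \qed

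\section{Concluding Remarks}
\label{sec:concluding}

We obtained an approximation scheme for the periodic-review ergodic problem without characterizing its optimal policies. A comparison theorem confined the inventory to a window, and smoothing converted a solution of the moment program into a policy. The exponents in the running time are large and have not been optimized.

Two limitations remain. First, we have not obtained an FPTAS when $c$ is not subadditive and $\kappa$ is exponentially large. This requires demand values that are both exponentially far apart and exponentially rare. Second, the smoothing argument needs the demand distribution to be independent of the inventory level, so it does not cover the inventory-dependent demand of \cite{WeiYao}.

\appendix

\section{Proof of Lemma \ref{lem:plan}}

For $\beta\in(0,1)$, let $V$ be the optimal $\beta$-discounted cost. It is finite, since never ordering has finite discounted cost. It satisfies
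\[
V(x)=\min_{y\ge x}\big[c(y-x)+H(y)\big],\qquad H(y)=G(y)+\beta\,\E V(y-D).
\]
The minimum is attained because $H\ge G$. As costs are nonnegative, any choice of minimizers defines an optimal policy.

Let $S$ minimize $H$, and put $v=H(S)$. Then $V\ge v$, so $G(S)\le(1-\beta)v$. The upper limit of the Abel means of a nonnegative sequence is at most that of its Ces\`aro means. Therefore
\[
\limsup_{\beta\uparrow1}\,(1-\beta)v\le\alpha^\star .
\]
Run the optimal policy from $Y_0=S$, and let $(Y,D,\xi)$ have the law
\[
(1-\beta)\sum_{t\ge0}\beta^t\,\PP\big((Y_t,D_t,\xi_{t+1})\in\cdot\,\big).
\]
With $e=0$, this is a plan, and $\E[G(Y)+\beta c(\xi)]=(1-\beta)v$. The laws of $Y$ and $Y'$ differ by at most $1-\beta$ in total variation. By \eqref{eq:G}, along some sequence $\beta\uparrow1$, the level $S$ is constant and these plans converge to a plan. The limit is balanced, and $G(S)\le\alpha^\star$. Its cost is at most $\alpha^\star$ by Fatou's lemma.

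If $c$ is nondecreasing and $x\le S$, then ordering up to $S$ is at least as good as ordering beyond $S$. So the minimizers can be chosen to keep $Y_t\le S$ for all $t$.

Now let $c$ also be subadditive. Then $c$ is finite, since $c(1)<\infty$. We claim that $V$ is nonincreasing on $(-\infty,y^\circ]$. Let $x<x'\le y^\circ$, and let $Y_t$ be the post-order levels of a policy started at $x$. From $x'$, use the levels $\max(Y_t,\ x'-D_0-\cdots-D_{t-1})$. The orders are nonnegative and no larger than before, and $G$ is no larger. This proves the claim.

Subadditivity gives $V(x)\le c(y-x)+V(y)$ for $y\ge x$. Hence $V(y)=H(y)$ at every post-order level $y$ visited by the optimal policy, including $S$. If such a level satisfies $y\le y^\circ$, the claim gives $V(y)\ge G(y)+\beta V(y)$. Thus
\[
G(y)\le(1-\beta)V(y)\le(1-\beta)\big(c(S-y)+v\big).
\]
Every level in the support of the limit plan is visited for all large $\beta$ in the sequence. So $G(y)\le\alpha^\star$ for each such level $y\le y^\circ$. For $y^\circ<y\le S$, convexity gives $G(y)\le G(S)\le\alpha^\star$. \qed

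\section{Proof of Lemma \ref{lem:steer}}

Start from $z-a$ with $a>0$. The shortfalls below $z$ satisfy $s_0=a$ and $s_{t+1}=(s_t+D_t-q^\star)^+$. Let $T$ be the first time they vanish. This is a first passage time of a random walk with positive drift, whose steps are at most $q^\star-\mu+\rho$. Wald's identity gives
\[
(q^\star-\mu)\,\E T\le a+q^\star-\mu+\rho ,
\]
so $\E T\le\tau(a)$. Since $q^\star\ge\mu+b$, we have
\begin{equation}
\label{eq:drift}
\E[s_{t+1}^2\mid s_t]\le(s_t-b)^2+\sigma^2=s_t^2-2bs_t+b^2+\sigma^2 .
\end{equation}
Summing up to $T\wedge n$ and letting $n\to\infty$ gives
\[
2b\,\E\sum_{t<T}s_t\le a^2+(b^2+\sigma^2)\tau(a).
\]
Each order costs at most $c(q^\star)$, and $G(z-s_t)\le g+ps_t$. This proves the first bound.

From $z+a$, nothing is ordered until the level falls to $z$ or below. By Wald's identity, this takes at most $(a+\bar d)/\mu$ periods in expectation, and each costs at most $g+ha$. The next order leaves a shortfall of at most $\bar d$, and the first bound applies.

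For \eqref{eq:alpha1}, start at $y^\circ$ and order $\min\{q_0,\,y^\circ-X_t\}$ forever. Then \eqref{eq:drift} holds with $b$ replaced by $q_0-\mu\in(0,1]$. So the long-run average shortfall is at most $(1+\sigma^2)/(2(q_0-\mu))$. \qed

\section{Proof of Lemma \ref{lem:price}}

Take the plan of Lemma \ref{lem:plan}. Write $Y'=Y+\zeta+u$, where $\zeta=\mu-D$ and $u=\xi-\mu$. Then $\zeta$ is independent of $Y$, has mean zero, and satisfies $\abs\zeta\le\rho$.

Let $f$ be a continuously differentiable function whose derivative vanishes outside $[\mu-9R,\mu+R]$, equals $-4R$ at $\mu-R$, and is linear on the two intervals in between. Then $f$ is bounded and nonincreasing, with total decrease $20R^2$. Hence
\begin{equation}
\label{eq:f}
f(y)-f(y+u)\le20R\min(u^+,R)\quad\text{for all }y,u .
\end{equation}
Also, $f''=2$ on $(\mu-R,\mu+R)$, and $f''\ge-1/2$ almost everywhere. So $\E[f(Y+\zeta)-f(Y)\mid Y]$ equals $\sigma^2$ if $\abs{Y-\mu}\le2w$, and it is always at least $-\sigma^2/4$. By \eqref{eq:G}, $\PP(\abs{Y-\mu}\le2w)\ge1/2$. Using balance and \eqref{eq:f}, we obtain
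\[
\frac{\sigma^2}{4}\le\E\big[f(Y+\zeta)-f(Y)\big]=\E\big[f(Y+\zeta)-f(Y')\big]\le20R\,\E\min(u^+,R).
\]
On the other hand, $\E[c(\xi)+\gamma]\le2\gamma$. So some value $q>\mu$ of $\xi$ satisfies
\[
\frac{c(q)+\gamma}{\min(q-\mu,R)}\le\frac{160\gamma R}{\sigma^2}.
\]
As $c$ is nondecreasing, we may assume $q\le\lceil\mu+R\rceil$. Since $c\le\hat c\le2c$, the minimizer of \eqref{eq:ratio} satisfies $(c(q^\star)+\gamma)/b\le320\gamma R/\sigma^2$. In particular,
\[
\frac{c(q^\star)}{b}\le\frac{320\gamma R}{\sigma^2}
\quad\text{and}\quad
\frac1b\le\frac{320R}{\sigma^2}.
\]
Finally, $\theta+\rho\le R$ and $b\le R$, so $\tau(\theta+\rho)\le3R/b$. Therefore
\[
K\le\frac{3R}{b}\Big(c(q^\star)+5pW+p\Big(R+b+\frac{\sigma^2}{b}\Big)\Big)
=O\Big(\frac{R^2}{\sigma^2}\,(\gamma+pW+pR)\Big).
\]
The lemma follows from \eqref{eq:scales} and \eqref{eq:R}. \qed

\section{Proof of Lemma \ref{lem:LP}}

Use a variable $\nu(z)\ge0$ for $\PP(Z=z)$, and a variable $\chi(z,d,q,e)\ge0$ for each atom allowed by \eqref{eq:support}. The objective \eqref{eq:LP} is linear in these variables. The constraints are
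\[
\sum_z\nu(z)=1,\qquad\sum_{q,e}\chi(z,d,q,e)=\nu(z)\,\PP(D=d)\quad\text{for all }z,d,
\]
together with the $2N$ equations \eqref{eq:moments}. Since $\eta\ge(\theta+1)/(2N+1)$, there are at most $6k^5(2N+1)+1$ values of $z$. So there are polynomially many constraints. All coefficients have polynomial length, because $q+e\le6W+\bar d$.

We use the equivalence of separation and optimization \cite[Chapter 6]{GLS88}, in the following form. Consider a linear program with polynomially many constraints, whose columns have polynomial length. If its dual can be separated in polynomial time, then in polynomial time one can decide feasibility and, when an optimum exists, find an optimal solution of polynomial support. Our objective is nonnegative, so an optimum exists whenever the program is feasible.

The dual constraints that belong to the variables $\nu(z)$ can be checked one by one. To check the others, it suffices to solve, for each pair $(z,d)$,
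\[
\min\big\{\hat c(q)+\pi e+P(z-d+q+e):\ q\in\Z_+,\ e\in\{0,\ldots,\bar e\},\ z-d+q+e\in I\big\}.
\]
Here $P$ is the polynomial of degree at most $2N$ whose coefficients are the multipliers of \eqref{eq:moments}. Restrict $q$ to one step of $\hat c$, with right endpoint $q'$. For a given total $r=q+e$, the best choice is $e=(r-q')^+$. So we are left with polynomially many problems of minimizing a rational polynomial in one variable over an integer interval.

Each of these takes polynomial time. An integer interval splits into at most $\max(j,1)$ pieces on which a given polynomial of degree $j$ is monotone. To find them, first find the monotone pieces of its forward difference, which has degree $j-1$. Then locate the sign changes of the difference by bisection on each of those pieces. The minimum is attained at an endpoint of one of the resulting pieces. \qed

\end{document}
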